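# The Cost of Retraining ROMMA from Scratch

Claude

*Autonomous unpublished manuscript*

**Abstract.** On linearly separable data, ROMMA, the perceptron algorithm and the algorithm that recomputes the maximum-margin hyperplane after every trial all make at most $M$ mistakes, where $M$ is the squared ratio of the radius to the margin. We study what happens when the recomputation is instead done by cycling ROMMA or the perceptron algorithm through the data, starting from zero. When the examples are kept in order of arrival and the dimension is unrestricted, the worst-case number of mistakes is exactly $2^{\lfloor M\rfloor-3}+2$ for every non-integer $M>3$. It remains $2^{\Omega(M)}$ in four dimensions, and also when only misclassified examples are stored. Approximating the maximum margin does not help until the approximation is very accurate. For aggressive ROMMA with tolerances halving down to $\delta$, the worst case in unrestricted dimension is $2^{\Theta(M/\delta)}$ when $800/M\le\delta\le 1/2$, although it is at most $4M$ when $\delta\le 1/(8M)$. If ROMMA or the perceptron algorithm is retrained on a fresh random permutation, there is no finite bound: for fixed non-integer $M>2$, the worst-case expected number of mistakes in $\ell$ trials is $\Theta(\log^{\lfloor M\rfloor-1}\ell)$.

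**Keywords:** Online Learning, Mistake Bounds, Large Margin Classifiers, Perceptrons, Lower Bounds.

## 1. Introduction

The maximum-margin classifier and the perceptron algorithm have the same worst-case online guarantee. Suppose the patterns have length at most $R$, and some $u$ satisfies $y_t(u\cdot x_t)\ge1$ for all $t$. Block [2] and Novikoff [10] bounded the mistakes of the perceptron algorithm by $M=R^2\|u\|^2$. Li and Long [9] proved this bound for their Relaxed Online Maximum Margin Algorithm (ROMMA). They deduced it for the *ideal* algorithm, which finds the maximum-margin hyperplane of all past examples before each prediction.

Li and Long also describe two standard conversions. A batch algorithm becomes an online algorithm if it is rerun after each new example. An online algorithm becomes a batch algorithm if it is cycled through the data until it stops changing. They use the second conversion to turn an aggressive form of ROMMA into an approximate solver for support vector machines.

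One might therefore hope to improve their guarantee for the ideal algorithm by replacing its exact quadratic program with this much simpler solver. Each training run makes few updates, is consistent with all past examples, and, in the aggressive form, nearly maximizes the margin.

In this paper, we show that this improvement fails, and we determine by how much.

- Retraining ROMMA or the perceptron algorithm makes exactly $2^{\lfloor M\rfloor-3}+2$ mistakes in the worst case, for non-integer $M>3$.
- Both algorithms can be forced to make $2^{\Omega(M)}$ mistakes in $\mathbf R^4$. In unrestricted dimension they can be made to err on *every* one of the first $2^{\Omega(M)}$ trials, so discarding correctly classified examples does not restore the guarantee.
- Aggressive ROMMA, with its tolerance halved in stages down to $\delta$, always returns at least $1-\delta$ times the maximum margin. Yet retraining it makes $2^{\Theta(M/\delta)}$ mistakes in the worst case, for $800/M\le\delta\le1/2$. Thus the exponent *grows* as the solver becomes more accurate, reaching order $M^2$. A further constant-factor decrease of $\delta$ brings the number of mistakes down to $4M$.
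- Shuffling the data before each run, as in the experiments of [9], makes the expected number of mistakes unbounded for fixed $M>2$. For ROMMA and the perceptron algorithm, and non-integer $M$, we find its exact order of growth.

The lower bounds rest on one property: with a fixed margin, these algorithms can be made to walk down any tree of bounded depth, however many nodes it has. The order of the examples then determines which leaf is reached.

Section 2 defines the algorithms and proves the exact bound. Section 3 gives the four-dimensional example and the example consisting only of mistakes. Section 4 treats aggressive ROMMA, and Section 5 treats random orders. Earlier work is discussed in Section 6, and Section 7 concludes.

## 2. A mistake-bound analysis

### 2.1. The algorithms

All hypotheses have threshold 0, so we identify an example $(x,y)$ with $z=yx$. The *score* of $z$ at a weight vector $w$ is $w\cdot z$. As in [9], a score of at most 0 is a mistake. A finite sequence of examples is *$M$-separable* if there are $R$ and $u$ with
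$$\|z_t\|\le R\ \text{ and }\ u\cdot z_t\ge1\ \text{ for all } t,\qquad R^2\|u\|^2\le M .$$
The dimension is unrestricted unless we specify it. The shortest $u$ with all scores at least 1 is the *maximum-margin vector*.

An *update rule* says when an example *triggers* an update, and what that update is.

**The perceptron algorithm.** An example triggers if $w\cdot z\le0$, and $w$ becomes $w+z$.

**ROMMA.** An example triggers if $w\cdot z\le0$. The new vector is the shortest $w'$ satisfying $w'\cdot w\ge\|w\|^2$ and $w'\cdot z\ge1$. If $w=0$, this is $z/\|z\|^2$. Otherwise [9, Section 3.1],
$$w'=\frac{(\|z\|^2\|w\|^2-w\cdot z)\,w+\|w\|^2(1-w\cdot z)\,z}{\|z\|^2\|w\|^2-(w\cdot z)^2}. \tag{1}$$
In particular, $w'=w+z/\|z\|^2$ when the score is 0.

Started at 0, each of these two rules makes at most $M$ updates on any $M$-separable sequence [2, 10], [9, Theorem 3].

**Aggressive ROMMA with tolerance $\delta\in(0,1)$.** An example triggers if $w\cdot z<1-\delta$. The update solves the same two-constraint problem as in ROMMA.

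**The batch algorithm.** A *run* on a list of examples starts at $w=0$ and scans the list repeatedly, updating on each example that triggers. Each scan is an *epoch*. The run stops after an epoch with no update.

**The retrained algorithm.** On trial $t$, this algorithm predicts with the output of a new run on $z_1,\dots,z_{t-1}$. Until Section 5, the list is in order of arrival.

### 2.2. Upper bound on the number of mistakes

Our measure of progress is the *profile* $(p_1,p_2,\dots)$ of a run, where $p_j$ is the number of updates in epoch $j$. It consists of some number $E$ of positive entries, followed by zeros that we usually omit.

**LEMMA 1.** *Fix an update rule and a starting vector, and append an example $z$ to a list with profile $(p_1,\dots,p_E)$. Either the updates are unchanged and $z$ does not trigger at the output, or the new profile begins with $(p_1,\dots,p_{j-1},p_j+1)$ for some $j\le\max(E,1)$.*

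**Proof:** Let $v_j$ be the vector at the end of epoch $j$ of the old run. Its output is $v_{\max(E,1)}$. The two runs agree until $z$ first triggers, and $z$ is examined only at the ends of epochs. If $z$ triggers at no $v_j$, the first alternative holds. Otherwise, the least $j$ for which it triggers gives the second. □

**THEOREM 2.** *Choose $M\ge3$ and let $k=\lfloor M\rfloor$. On any $M$-separable sequence, retrained ROMMA and the retrained perceptron algorithm each make at most $2^{k-3}+2$ mistakes.*

**Proof:** Write $P\prec P'$ if, at the first position where the profiles differ, both entries are positive and that of $P$ is smaller. This relation is transitive. By Lemma 1, each trial after the first either preserves the profile or increases it under $\prec$, and each mistake increases it. So the profiles used on mistaken trials after the first form a chain under $\prec$.

Each of these profiles has sum at most $k-1$. Indeed, the updating examples of the run, followed by the misclassified example, form an $M$-separable sequence on which the update rule always triggers.

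If $p_1=1$, the profile is $(1)$: after the first update the vector is a positive multiple of $z_1$, so $z_1$ does not trigger again, and nothing else triggered.

Pad each of the other profiles with ones until its sum is $k-1$. They remain distinct, because any two already differ at a position where both are positive. There are $2^{k-3}$ sequences of positive integers with sum $k-1$ and first entry at least 2. Adding the profile $(1)$ and the first trial completes the proof. □

### 2.3. A matching lower bound

Consider a finite rooted forest. Roots have depth 1, and all leaves have the same depth. A *realization* of the forest for an update rule assigns an example $z_\sigma$ and a vector $w_\sigma$ to each node $\sigma$, and a *test example* $z^*_\lambda$ to each leaf $\lambda$, so that the following hold.

- **(a)** Updating 0 with the example of a root $\rho$ gives $w_\rho$. Updating $w_\sigma$ with the example of a child $\tau$ of $\sigma$ gives $w_\tau$.
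- **(b)** The example $z_\tau$ triggers at $w_\nu$ if and only if $\nu$ is the parent of $\tau$.
- **(c)** We have $w_\lambda\cdot z_\lambda^*\le0$, and $z^*_\lambda$ does not trigger at $w_\nu$ if $\nu$ is on the path from a root to a different leaf.

A realization is $M$-separable if its examples, including the tests, are.

A *counter tree of order $m$* has a root with one child. That child is the top of a complete binary tree with $2^m$ bottom nodes. From each bottom node hangs a path of $L\ge0$ further nodes, called its *tail*. The depth is $m+2+L$.

**LEMMA 3.** *The examples of a realization of a counter tree of order $m$ can be ordered so that the retrained algorithm errs on all $2^m$ tests. For ROMMA and the perceptron algorithm, it makes at least $2^m+2$ mistakes.*

**Proof:** Number the leaves $\lambda_1,\lambda_2,\dots$ from left to right. Present the root first. Then, for each $i$, present the *block* of nodes on the path to $\lambda_i$ that have not yet appeared, **deepest first**, followed by $z^*_{\lambda_i}$.

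We claim that the run used to predict $z^*_{\lambda_i}$ follows the path to $\lambda_i$. Its first update is on the root. Suppose it has just updated on a node $\sigma\ne\lambda_i$ of this path. By (b) and (c), the triggering examples in the list are exactly the children of $\sigma$ that have appeared.

If only one child has appeared, it is on the path. If two have appeared, then $\lambda_i$ lies in the subtree of the right child. The left child belongs to the same block as $\sigma$, so it precedes $\sigma$ in the list. The right child belongs to a later block. The scan continues from $\sigma$, and therefore meets the right child first. This proves the claim.

Nothing in the list triggers at $w_{\lambda_i}$. This vector is therefore the output, and the test is a mistake.

The first trial is also a mistake. When the child of the root $\rho$ arrives, the hypothesis is $w_\rho$, at which that child triggers. For ROMMA and the perceptron algorithm this is one more mistake. □

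**LEMMA 4.** *For ROMMA and for the perceptron algorithm, every forest of depth $d$ has an $M$-separable realization for every $M>d+1$.*

**Proof:** Give each leaf an extra child, whose example will be its test, and let $k=d+1$. Take orthonormal vectors $a_0,\dots,a_k$ and $f_\sigma$, one for each node. For a node $\tau$ of depth $j$ with parent $\sigma$, set
$$z_\tau=a_j+\epsilon\,(a_0+kf_\tau-kf_\sigma),$$
omitting the last term for a root. The vector $u=a_1+\dots+a_k$ gives every example score 1, and $R^2\|u\|^2\to k$ as $\epsilon\to0$.

For the perceptron algorithm, the sum of the examples on the path to a node $\nu$ of depth $i\le d$ is
$$w_\nu=a_1+\dots+a_i+\epsilon(ia_0+kf_\nu).$$
Writing $[\cdot]$ for an indicator, we get
$$w_\nu\cdot z_\tau=[j\le i]+\epsilon^2\bigl(i+k^2[\nu=\tau]-k^2[\nu=\sigma]\bigr). \tag{2}$$
This is negative if $\nu=\sigma$ and positive otherwise, which gives (a), (b) and (c).

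For ROMMA, define $w_\nu$ by applying (1) along the path. The examples on a path tend to an orthonormal family, so $w_\nu$ is a combination of them with coefficients tending to 1. If $j\le i$, the score of $z_\tau$ tends to 1. If $j>i$, then $w_\nu$ is orthogonal to $a_j$, and the score divided by $\epsilon^2$ tends to $i-k^2[\nu=\sigma]\ne0$. There are finitely many pairs, so for small $\epsilon$ all signs agree with (2). □

Applying these lemmas with $m=\lfloor M\rfloor-3$ and $L=0$, and using Theorem 2, gives the exact answer.

**THEOREM 5.** *Choose a non-integer $M>3$. For retrained ROMMA and for the retrained perceptron algorithm, the maximum number of mistakes on an $M$-separable sequence is $2^{\lfloor M\rfloor-3}+2$.*

## 3. Two stronger examples

The preceding construction uses exponentially many dimensions, and it plants correctly classified examples for later use. We now show that either feature can be avoided. Both constructions in this section use the convention that a score of 0 is a mistake.

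### 3.1. Four dimensions

We first draw the tree on the unit sphere of $\mathbf R^3$, where distances are geodesic.

**LEMMA 6.** *Choose a tree of depth $k$ and $0<\alpha<\theta\le1/(2k)$. Its nodes can be placed at points $q_\sigma$ of the sphere so that every edge has length $\theta$ and the following holds. Let $\tau$ be a child of $\sigma$, and let $c_\tau$ be the point of their edge at distance $\alpha$ from $q_\sigma$. Then $c_\tau$ is at distance more than $\alpha$ from $q_\nu$ for every $\nu\ne\sigma$ whose depth has the same parity as that of $\sigma$.*

**Proof:** Begin with a path of $k$ nodes spaced along a geodesic. The distances in question are at least $2\theta-\alpha>\alpha$.

Now introduce the branchings from the top down. When a node $\sigma_0$ is treated, the drawing below it is a single geodesic path. Replace this path by one copy for each child of $\sigma_0$, rotating the copies about $q_{\sigma_0}$ through distinct small angles.

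A required inequality is a small perturbation of an earlier strict inequality, unless $\sigma$ and $\nu$ are different copies of the same node. In that case $q_\sigma$ and $q_\nu$ lie at the same distance $t>0$ from $q_{\sigma_0}$, on different geodesics. The point $c_\tau$ lies at distance $t+\alpha<\pi$ along the first of these. The triangle inequality is therefore strict, and the distance from $q_\nu$ to $c_\tau$ exceeds $\alpha$. □

**THEOREM 7.** *Choose $M\ge96$. For retrained ROMMA and for the retrained perceptron algorithm, there is an $M$-separable sequence in $\mathbf R^4$ causing at least $2^{\lfloor M/32\rfloor-3}$ mistakes.*

**Proof:** Let $k=\lfloor M/32\rfloor$. Take the counter tree of order $k-3$ without tails, and give each leaf a child to serve as its test. The depth is now $k$. Set
$$N=4k,\qquad \kappa^2=\frac1{2N},\qquad \beta=\frac{1+\kappa^2}{1-\kappa^2\cos\theta},$$
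where $0<\theta\le1/(2k)$ is small enough that $\beta\cos\theta\ge1$. Then
$$\beta-1=\kappa^2(1+\beta\cos\theta)\ge1/N. \tag{3}$$

Apply Lemma 6, choosing $\alpha$ so that $c_\tau$ is a positive multiple of $q_\sigma+\beta q_\tau$. This $\alpha$ depends only on $\beta$ and $\theta$. All points of the drawing are within distance $1/2$ of the root's point $q_\rho$, so their inner products are positive.

For $\sigma$ of depth $j$, put $h_j=N\beta^{j-1}$ and
$$w_\sigma=h_j\bigl(1,\,(-1)^j\kappa q_\sigma\bigr)\in\mathbf R\times\mathbf R^3 .$$
For a child $\tau$ of $\sigma$, let $s_\tau=w_\tau-w_\sigma$. If $\nu$ has depth $i$, then (3) gives
$$w_\nu\cdot s_\tau=h_ih_j\kappa^2\,\bigl(q_\sigma-(-1)^{i+j}q_\nu\bigr)\cdot(q_\sigma+\beta q_\tau). \tag{4}$$
This vanishes for $\nu=\sigma$. For all other $\nu$ it is positive: by positivity of the inner products if $i+j$ is odd, and by Lemma 6 if $i+j$ is even.

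The first coordinate of $s_\tau$ is $h_j(\beta-1)\ge1$. Since $s_\tau\perp w_\sigma$, we have $\|s_\tau\|^2=h_j^2(1+\kappa^2)(\beta^2-1)$. Also $\beta\le(2N+1)/(2N-1)$, so $h_j\le Ne^{1/4}$. With (3) and $N\ge12$, this yields
$$2N\le\|s_\tau\|^2\le \sqrt e\,N^2\,\frac{4(2N+1)}{(2N-1)^2}\le4N .$$

*ROMMA.* Use $z_\rho=w_\rho/\|w_\rho\|^2$ and $z_\tau=s_\tau/\|s_\tau\|^2$. Every $w_\nu$ has positive inner product with $w_\rho$, so (1) and (4) show that this is a realization. We have $R^2\le1/(2N)$, and $u=(4N,0)$ gives all examples score at least 1. Hence $R^2\|u\|^2\le8N\le M$, and Lemma 3 applies.

*The perceptron algorithm.* Use $z_\tau=s_\tau$. The vector $w_\rho$ is too long to be an example, so we reach it in $N$ steps. Choose a unit vector $v\perp q_\rho$ in $\mathbf R^3$, and put
$$v_0=0,\qquad v_i=(i,(-1)^i\sqrt N\,v)\ \ (0<i<N),\qquad v_N=w_\rho .$$
Replace the root example by the $N$ examples $v_i-v_{i-1}$.

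These all trigger in the first epoch. The score of the first is 0, that of the $i$th is $i-1-2N$ for $1<i<N$, and that of the last is $-1$. None triggers at any $w_\nu$: since $|v\cdot q_\nu|\le1/2$, their inner products with $(1,\pm\kappa q_\nu)$ are at least $1-1/\sqrt2$ for $i<N$, and at least $1/2-1/(2\sqrt2)$ for $i=N$.

The proof of Lemma 3 therefore applies once $w_\rho$ is reached. Finally, $u=(1,0)$ gives $R^2\|u\|^2\le4N+1\le M$. □

### 3.2. Retraining on mistakes only

The next sequence consists entirely of mistakes. It therefore also defeats the variant that stores only misclassified examples.

**THEOREM 8.** *Choose $M\ge32$. For retrained ROMMA and for the retrained perceptron algorithm, there is an $M$-separable sequence of length at least $2^{\lfloor M/4\rfloor-6}$ on which every trial is a mistake.*

**Proof:** Let $m=\lfloor M/4\rfloor-7$. Take a complete binary tree with root $\rho$ and $2^m$ bottom nodes, and give each bottom node one child. Call the leaves $\lambda_1,\lambda_2,\dots$ from left to right. Let the block $B_i$ list, deepest first, the nodes on the path to $\lambda_i$ that lie on no earlier such path. Let $\eta_i$ be its last node. Thus $\eta_1=\rho$, and the other $\eta_i$ are the right children.

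Two nodes have the same *type* if they have the same depth and their left-to-right ranks at that depth have the same parity. There are $2m+3$ types. The path to $\lambda_i$ and the block $B_{i+1}$ together contain no type twice.

Define a symmetric matrix $A$, indexed by nodes, with the following off-diagonal entries.

| Pair of nodes | Entry |
|---|---|
| parent and child | $-2$ |
| siblings | $+2$ |
| $\lambda_i$ and $\lambda_{i+1}$ | $-1$ |
| $\lambda_i$ and $\eta_{i+1}$; also $\lambda_1$ and $\rho$ | $+1$ |
| any other pair | $0$ |

With a large enough diagonal, $A$ is the Gram matrix of some vectors $\zeta_\tau$. Orthogonal to these, take orthonormal vectors $e_1,e_2$ and one vector $a_c$ for each type $c$. Set
$$z_\tau=a_{\mathrm{type}(\tau)}+\sqrt\epsilon\,\zeta_\tau+\epsilon\bigl(\tfrac14e_2-[\tau=\rho]e_2-[\tau=\lambda_1]e_1\bigr).$$
The sequence is $e_1,e_2,z^\circ,B_1,B_2,\dots$, where $z^\circ=e_2-e_1$ for the perceptron algorithm and $z^\circ=(e_2-e_1)/2$ for ROMMA. Its length exceeds $2^{m+1}$. For small $\epsilon$ we have $R^2\le2$, and we may take $u=(1+o(1))(e_1+3e_2+\sum_c a_c)$. So $R^2\|u\|^2\le4m+27\le M$.

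*Which examples trigger.* The first three trials are mistakes, and every later run begins by passing through $e_1$, $e_1+e_2$ and $2e_2$. The fourth example, $z_{\lambda_1}$, does not trigger at $2e_2$, and all other node examples are orthogonal to $e_1$. Hence $e_1$ has score 0 at the start of the second epoch, and triggers again.

Let $S$ be the set of nodes that have caused updates so far. By induction, using (1) for ROMMA, their types are distinct and
$$w=\alpha e_1+(2+o(1))e_2+\sum_{\nu\in S}(1+o(1))z_\nu ,$$
where $\alpha=0$ before the second update on $e_1$ and $\alpha=1+o(1)$ after it. Indeed, at such a vector, a node whose type occurs in $S$ has score $1+o(1)$. Any other node has score $\epsilon(\Phi(\tau)+\frac12+o(1))$, where
$$\Phi(\tau)=\sum_{\nu\in S}A_{\nu\tau}-2[\tau=\rho]-[\tau=\lambda_1\text{ and the first epoch is over}].$$
The three initial examples cause no further updates. There are finitely many cases, so for small $\epsilon$ a node triggers exactly when its type is unused and the integer $\Phi(\tau)$ is negative.

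*The run.* Suppose the list contains $B_1,\dots,B_i$ and a proper, possibly empty, prefix $B$ of $B_{i+1}$. We must show that the next node of $B_{i+1}$ triggers at the output.

If $i=0$, no node in the list triggers in the first epoch, and afterwards $\Phi(\lambda_1)=-1$.

If $i\ge1$, the root is the first node to trigger. From then on, it cancels the last term of $\Phi(\lambda_1)$. Suppose $S$ is the path to a non-leaf $\sigma$. The children of $\sigma$ have $\Phi<0$. Any other node outside $S$ that receives $-2$ from its parent also receives $+2$ from its sibling. So only children of $\sigma$ trigger, and the run follows the path to $\lambda_i$ as in Lemma 3. Adding $\lambda_i$ contributes $-1$ to its neighbouring leaves. For $\lambda_{i-1}$, if it exists, this is cancelled by $\eta_i\in S$. The other neighbour has $\Phi(\lambda_{i+1})=-1$.

In both cases, the run now climbs through $B$. Each update in $B$ gives negative contributions outside $S$ only to the node's parent, to its right child, or to $\lambda_{i+2}$. The last two have not appeared. The parent has $\Phi=-2$ unless it is $\eta_{i+1}$. In that case it has $\Phi=-2-2+2+1<0$ if $i\ge1$, and $\Phi=-2-2+1<0$ if $i=0$.

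Thus the run stops when $B$ is exhausted, and the next node of $B_{i+1}$ is misclassified. □

## 4. Aggressive ROMMA

With *control of progress* [9, Section 6.1], the batch algorithm works in stages with tolerances $1>\delta_1>\dots>\delta_K=\delta$. Each stage starts at the top of the list with the vector left by the preceding stage, and cycles until nothing triggers. The *halving schedule* has $\delta_{i+1}=\delta_i/2$ and $\delta_1\ge1/2$. A single tolerance is the case $K=1$.

We use two facts from the proofs of Theorems 5 and 6 of [9]. Let $u$ be the maximum-margin vector of the list. First, an update from $w$ to $w'$ at tolerance $\delta_i$ gives the updating example score 1, and satisfies
$$\|w'\|\le\|u\|,\qquad \|w'\|^2-\|w\|^2\ge\|w'-w\|^2\ge\delta_i^2/R^2. \tag{5}$$
In particular, the output has at least $1-\delta$ times the maximum margin. Second, the output $w$ satisfies
$$\|w-u\|^2\le2\delta\|u\|^2. \tag{6}$$

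### 4.1. Upper bounds

Part (i) below is a routine consequence of [9], included for comparison.

**THEOREM 9.** *Choose $M\ge1$ and $0<\delta\le1/2$. On any $M$-separable sequence, the number of mistakes of retrained aggressive ROMMA with final tolerance $\delta$ is at most*

- *(i) $4M$, for any schedule, if $\delta\le1/(8M)$;*
- *(ii) $2^{8M/\delta}$, for the halving schedule;*
- *(iii) $2^{O((M/\delta)\log^2(1/\delta))}$, for a single tolerance.*

**Proof:** (i) Let $u_t$ be the maximum-margin vector before trial $t$. If the trial is a mistake, then (6) gives $u_t\cdot z_t\le\sqrt{2\delta M}\le1/2$. Therefore
$$\|u_{t+1}\|^2-\|u_t\|^2\ge\|u_{t+1}-u_t\|^2\ge1/(4R^2).$$
The quantity $\|u_t\|^2$ never decreases and never exceeds $M/R^2$.

For the other parts, consider one run, and let $\Delta=\|u\|^2-\|w\|^2$. By the minimality of $u$, some example in the list has
$$w\cdot z\le\frac{\|w\|}{\|u\|}\le1-\frac{\Delta}{2\|u\|^2}. \tag{7}$$

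(ii) At the start of stage $i$, all scores are at least $1-2\delta_i$. By (7), $\Delta\le4\delta_i\|u\|^2$, so by (5) the stage makes at most $4M/\delta_i$ updates. A profile is determined by its set of partial sums, so this stage has at most $2^{4M/\delta_i}$ possible profiles. There are thus at most $2^{8M/\delta}$ tuples of stage profiles.

Apply Lemma 1 to the stages in turn. Appending an example never decreases the tuple in lexicographic order, and a mistake increases it.

(iii) Consider an epoch containing an update. Let $\Delta$ be its initial gap, and $\Lambda$ the total length of its steps. The example in (7) has score at least $1-\delta$ just after it is processed, so $R\Lambda\ge\Delta/(2\|u\|^2)-\delta$. Also $R\Lambda\ge\delta$. Adding these gives $R\Lambda\ge\Delta/(4\|u\|^2)$.

By (5), the epoch decreases $\Delta$ by at least $\delta\Lambda/R\ge\delta\Delta/(4M)$. After $\lceil(4M/\delta)\ln(1/\delta)\rceil$ such epochs we have $\Delta\le\delta\|u\|^2$, and at most $M/\delta$ updates remain.

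So a profile has at most $E=O((M/\delta)\log(1/\delta))$ positive entries, with sum at most $N=\lfloor M/\delta^2\rfloor$. The number of such profiles is at most
$$\sum_{j\le E}\binom Nj\le\delta^{-E}(1+\delta)^N\le\delta^{-E}e^{M/\delta}.$$
Lemma 1 completes the proof. □

### 4.2. Lower bound

Here the dimension must grow. In $\mathbf R^n$, the hypotheses used on mistaken trials lie in a ball of radius $\sqrt M/R$ and are at least $1/(2R)$ apart. There are therefore at most $(1+4\sqrt M)^n$ of them.

We will use updates of length about $\delta$, which allow a tree of depth about $M/\delta$. A tail of about $\delta^{-2}$ updates then carries each branch far enough from the others that it alone misclassifies its test.

**LEMMA 10.** *Choose $800/M\le\delta\le1/2$ and let $L=\lceil\delta^{-2}\rceil$. Choose a forest of depth $d\le M/(200\delta)$ in which every leaf ends an unbranched path of $L$ non-root nodes. For each non-root $\tau$, choose $\theta_\tau\in(\delta,1.1\delta]$. Then the forest has an $M$-separable realization for aggressive ROMMA with tolerance $\delta$, in which $z_\tau$ has score $1-\theta_\tau$ at its parent's vector.*

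**Proof:** Let $r^2=M/5\ge320$. Put $h_1=r$ and $h_{j+1}=h_j+\delta^2/h_j$. Take orthonormal vectors $e_0$ and $f_\sigma,g_\sigma$, one pair for each node. For $\sigma$ of depth $j$, set
$$w_\sigma=h_je_0+\delta f_\sigma+\delta\sum_{\nu}g_\nu ,$$
where the sum is over $\sigma$ and its ancestors. Since $h_{j+1}^2\le h_j^2+3\delta^2$,
$$r^2\le h_j^2\le\|w_\sigma\|^2\le r^2+4d\delta^2\le r^2(1+\delta/10). \tag{8}$$

For a child $\tau$ of $\sigma$, the step is
$$s_\tau=w_\tau-w_\sigma=(\delta^2/h_j)e_0+\delta(f_\tau-f_\sigma+g_\tau).$$
It is orthogonal to $w_\sigma$, and $3\delta^2\le\|s_\tau\|^2\le4\delta^2$.

Let $Q_\lambda$ be the last $L$ nodes on the path to a leaf $\lambda$. For roots $\rho$, non-roots $\tau$ and leaves $\lambda$, define
$$z_\rho=\frac{w_\rho}{\|w_\rho\|^2},\qquad z_\tau=(1-\theta_\tau)\frac{w_\sigma}{\|w_\sigma\|^2}+\theta_\tau\frac{s_\tau}{\|s_\tau\|^2},\qquad z^*_\lambda=\frac{e_0}r-\frac{1.1}{\delta L}\sum_{\nu\in Q_\lambda}g_\nu .$$

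*Property (a).* The claim for roots is immediate. For an edge, $w_\tau\cdot w_\sigma=\|w_\sigma\|^2$ and $w_\tau\cdot z_\tau=1$, so both constraints are binding at $w_\tau$. Moreover,
$$w_\tau=\frac{\|s_\tau\|^2}{\theta_\tau}z_\tau+\Bigl(1-\frac{(1-\theta_\tau)\|s_\tau\|^2}{\theta_\tau\|w_\sigma\|^2}\Bigr)w_\sigma .$$
Both coefficients are positive, since $\|s_\tau\|^2/\theta_\tau\le4\delta<r^2$. By the KKT conditions, $w_\tau$ is the shortest feasible vector.

*Property (b).* We have $w_\sigma\cdot z_\tau=1-\theta_\tau<1-\delta$. Now let $v$ be $re_0$ or any $w_\nu$ with $\nu\ne\sigma$. Its coordinates are nonnegative and its $f_\sigma$-coordinate is zero. Hence $v\cdot w_\sigma\ge r^2$ and $v\cdot s_\tau\ge r\delta^2/h_j$. By (8),
$$v\cdot z_\tau\ge(1-\delta/10)(1-\theta_\tau+\theta_\tau/4)\ge1-0.925\,\delta. \tag{9}$$
Likewise, each root example has score at least $1-\delta/10$ at $re_0$ and at every $w_\nu$.

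*Property (c).* We have $w_\lambda\cdot z^*_\lambda=h_d/r-1.1<0$. A node $\nu\notin Q_\lambda$ has no ancestor in $Q_\lambda$, so $w_\nu\cdot z^*_\lambda\ge1$.

Finally, every example has squared length at most $1/r^2+1.21\le5/4$. Every example has score at least $1/2$ at $re_0$, by (9) for non-roots and directly for roots and tests. So $u=2re_0$ gives $R^2\|u\|^2\le5r^2=M$. □

**THEOREM 11.** *Choose $800/M\le\delta\le1/2$ and any schedule with final tolerance $\delta$. There is an $M$-separable sequence on which retrained aggressive ROMMA makes at least $2^{\lfloor M/(400\delta)\rfloor}$ mistakes. In particular, the worst case for the halving schedule is $2^{\Theta(M/\delta)}$.*

**Proof:** Take the counter tree of order $m=\lfloor M/(400\delta)\rfloor$ with tails of length $L=\lceil\delta^{-2}\rceil$. Since $L+2\le2\delta^{-2}\le M/(400\delta)$, its depth is at most $M/(200\delta)$. Lemmas 3 and 10 prove the claim for a single tolerance.

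If $K>1$, choose all $\theta_\tau\le\delta_{K-1}$. At the root's vector, all scores are then at least $1-\delta_{K-1}$. The first $K-1$ stages make only the update on the root, and the last stage proceeds as before.

The matching upper bound is Theorem 9(ii). □

Funnel ROMMA [9] always updates on an example of least score. For this conversion there is no bound at all.

**COROLLARY 12.** *Choose $800/M\le\delta\le1/2$. Stop Funnel ROMMA when all scores are at least $1-\delta$, and break ties in favour of the earliest example. Its retrained version makes arbitrarily many mistakes on $M$-separable sequences.*

**Proof:** Apply Lemma 10 to a root with arbitrarily many tails, letting $\theta_\tau$ increase from each child of the root to the next. Present the root, and then each tail followed by its test. The run before a test updates on the root, selects the newest child, and follows its tail to the end. Every test is a mistake. □

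## 5. Random orders

The *shuffled* retrained algorithm draws a uniformly random permutation of the past examples before each trial, and cycles through them in that order. The sequence of examples is fixed in advance. Write $H_b=1+\frac12+\dots+\frac1b$.

**THEOREM 13.** *Choose $M\ge2$, let $k=\lfloor M\rfloor$, and use ROMMA or the perceptron algorithm. On any $M$-separable sequence of length $\ell$, the expected number of mistakes of the shuffled algorithm is at most*
$$2(3kH_\ell)^{k-1}.$$
*If $M$ is not an integer and $\ell\ge6\cdot2^{k-1}$, then on some such sequence it is at least*
$$\frac12\left(\frac{\ln(\ell/6)}{k-1}\right)^{k-1}.$$

**Proof:** *Upper bound.* Describe a run by the sequence $I=(i_1,\dots,i_j)$ of indices of its updating examples. If its output makes a mistake, then $j\le k-1$, as in Theorem 2. Moreover, a given $I$ can be a complete run followed by a mistake on only one trial: that of the earliest example that triggers at its output. We bound the probability of $I$ on this trial.

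Generate the permutation by sorting independent uniform positions $U_i$ on the circle $[0,1)$, and put $U_{i_0}=0$. Call step $a$ *new* if $i_a$ has not occurred earlier in $I$. Let $s_a$ be the length of the forward arc from $U_{i_{a-1}}$ to $U_{i_a}$. The lengths $s_a$ of the new steps are independent and uniform on $[0,1)$.

Let $r_a$ be the rank of $i_a$, in order of arrival, among the examples that trigger after the first $a-1$ updates. At least $(r_a-k)_+$ of these examples arrive before $i_a$ and do not occur in $I$. For the run to equal $I$, they must all avoid the arc of step $a$.

Condition on the positions of the examples in $I$. An example that must avoid the arcs of a set $J$ of new steps does so with probability at most
$$1-\max_{a\in J}s_a\le\exp\Bigl(-\frac1k\sum_{a\in J}s_a\Bigr).$$
Multiplying over examples and integrating gives
$$\Pr(I)\le\prod_{a\text{ new}}\int_0^1e^{-s(r_a-k)_+/k}\,ds\le\prod_{a\text{ new}}\frac{2k}{r_a}.$$

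Given a prefix of $I$, the factors $2k/r_a$ for its possible new steps sum to at most $2kH_\ell$. There are at most $k$ repeated steps, each with factor 1. The expected number of mistakes is therefore at most
$$\sum_{j=0}^{k-1}(3kH_\ell)^j\le2(3kH_\ell)^{k-1}.$$

*Lower bound.* Let $d=k-1$ and $b=\lfloor(\ell/6)^{1/d}\rfloor\ge2$. Use Lemma 4 to realize a forest of $b$ complete $b$-ary trees of depth $d$. Each tree has $D\le3b^{d-1}$ examples other than its root, counting tests.

Present the trees one at a time. For each tree, present $D$ copies of its root and then its other nodes in preorder, with each test immediately after its leaf. The total length is $2bD\le\ell$, and we pad the end with repeated examples.

Label a leaf $(i_1,\dots,i_d)$, where $i_1$ is the number of its tree and the other entries identify the successive children on its path. When its test arrives, the list has at most $2Di_1$ examples. So the permutation starts with a copy of the correct root with probability at least $1/(2i_1)$.

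Suppose the run has reached the leaf's ancestor of depth $a-1$. The triggering examples are that node's $i_a$ children in the list. Permuting these children among their positions does not affect the run so far, so each is equally likely to be met first.

Thus the test is a mistake with probability at least $1/(2i_1\cdots i_d)$. The sum over leaves is $\frac12H_b^d$, and $H_b\ge\ln(b+1)\ge\frac1d\ln(\ell/6)$. □

The same lower-bound argument applies to the realizations of Lemma 10, with $m=\lfloor M/(400\delta)\rfloor$ branching levels followed by tails. The run follows each tail deterministically, and the sequence has length at most $2(L+3)b^m$. Earlier stages are handled as in Theorem 11. This gives the following.

**COROLLARY 14.** *Fix $800/M\le\delta\le1/2$ and a schedule with final tolerance $\delta$. The worst-case expected number of mistakes of shuffled aggressive ROMMA on $M$-separable sequences of length $\ell$ is $\Omega(\log^{\lfloor M/(400\delta)\rfloor}\ell)$ as $\ell\to\infty$.*

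## 6. Related work

The closest result is Corollary 4 of Li and Long [9], the bound of $M$ mistakes for exact retraining. Their paper is also the source of the aggressive variant, Funnel ROMMA and control of progress. Later online algorithms with approximate margin guarantees include Gentile's ALMA [4]. Ho-Nguyen, Kılınç-Karzan, Nguyen and Shen [6] recently proved translation-invariant mistake bounds for exact retraining and for an efficient relaxation. These algorithms either solve the margin problem exactly or continue from their previous state. For the retrained algorithms studied here, we know of no earlier lower bound beyond the $\lfloor M\rfloor$ mistakes that orthonormal patterns force on every deterministic learner.

Hanneke and Kontorovich [5] used stable compression schemes to show that the support vector machine and a batch form of the perceptron algorithm both attain the optimal PAC margin bound. Theorem 5 shows that, under adversarial arrivals, the exact solver and the cyclic solver are nevertheless exponentially far apart. Ross and Bagnell [11] study general stability conditions for online learning.

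Exponential mistake bounds also arise when a learner can access its class only through an oracle returning consistent hypotheses [1, 8]. There the oracle may answer adversarially. Here the solver is fixed, and the adversary controls only the data.

Three ingredients of our proofs are familiar from other settings. Binary counters are a standard source of exponential lower bounds, going back to Klee and Minty [7]. Listing a path backwards, so that a scan advances one step per pass, is the usual bad ordering for the Bellman–Ford algorithm. The count of $O(M/\delta)$ updates in Theorem 9(ii) is the threshold-halving calculation used for lazy conditional gradient methods [3].

## 7. Conclusion

The mistake bound of the ideal maximum-margin algorithm does not survive replacing its solver by cyclic ROMMA. It also fails for aggressive ROMMA unless the tolerance is $O(1/M)$. We obtained the exact worst case for ROMMA and the perceptron algorithm at non-integer $M>3$, and the order of the exponent for aggressive ROMMA with the halving schedule.

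For ROMMA and the perceptron algorithm, the loss is caused by where the scan resumes. Suppose the list is in order of arrival and the scan returns to its top after every update. Then the run on a longer list extends the run on a shorter one, each mistake adds an update, and the bound $M$ is restored.

Three gaps remain. For a single tolerance, the exponents in Theorems 9(iii) and 11 differ by a factor of order $\log^2(1/\delta)$. We have not analyzed the transition between $\delta=1/(8M)$ and $\delta=800/M$. Finally, we do not know whether Theorem 7 holds in two or three dimensions.
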